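# A Short Analysis of Steepest Descent for M-Convex Functions on Jump Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Murota and Tanaka showed that steepest descent, with a lexicographic tie-breaking rule, minimizes an M-convex function on a constant-parity jump system of finite $l_1$-diameter $K_1$ within $K_1/2$ iterations. We give a short self-contained proof that is valid for arbitrary tie-breaking. The set of descent directions can only shrink during the algorithm, and as a result no coordinate ever turns back. The exchange axiom enters through a single lemma, which also gives the optimality criterion.

## 1 Introduction

M-convex functions are discrete convex functions defined by an exchange axiom. They were first studied on base polyhedra. Murota [6] extended them to the constant-parity case of the jump systems of Bouchet and Cunningham [2], where they include the minimum weight of a graph factor as a function of its degree sequence.

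Extending the result of [5] for base polyhedra, Murota and Tanaka [8, Theorem 4.3] proved that steepest descent with a lexicographic tie-breaking rule takes at most $K_1/2$ iterations on a domain of finite $l_1$-diameter $K_1$. Their proof starts from the optimality criterion of [6]. Two further exchange arguments give a minimizer-cut theorem of the type introduced by Shioura [10], and this settles the case of a unique minimizer. The general case is reduced to that one by a perturbation, which is then translated into the tie-breaking rule.

The rule is now known to be unnecessary. If a minimizer exists, every iteration reduces the distance to the nearest minimizer by two. This strengthening of the minimizer-cut theorem is due to Shioura [11] for base polyhedra and to Minamikawa and Shioura [4] for jump systems; we follow the accounts in [3, Section 2.3] and [7, Section 2.3].

In this paper, we prove the theorem of Murota and Tanaka without comparing the iterates with a minimizer. We show that a steepest step creates no new descent direction and rules out the opposites of the two unit vectors it uses. Hence the steps never cancel, and $k$ iterations cover distance $2k$. The argument needs no minimizer-cut theorem, no perturbation, and no case distinction. Its only ingredient is the exchange step that is needed anyway to show that the output is optimal.

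Several earlier ideas are close to ours. That exchange step (Lemma 2.2) is extracted from the usual proof of the optimality criterion; see [6] and [7, Lemma 2.4]. For base polyhedra, Oki and Shioura [9, Proposition 3.11] deduce the coordinatewise monotonicity of the iterates from the exact iteration count, whereas we prove monotonicity first. Their Lemma 3.7, used to analyze long steps, is the closest relative of our Lemma 3.1. It shows, by the same kind of local exchange, that an element which cannot be increased at the current steepest slope still cannot be increased at that slope after a steepest step. We compare slopes with zero instead, which gives an invariant of the whole run. For separable convex functions on jump systems, Ando, Fujishige, and Naitoh [1] bound the length of a different greedy algorithm through a monotonicity property of its successive slopes.

Section 2 contains the definitions, the exchange lemma, and the optimality criterion. Section 3 proves the iteration bound, and its closing remarks recover the minimizer-cut theorem and the exact iteration count. No proof below relies on a cited result.

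## 2 Definitions and Fundamental Properties

Let $V$ be a set of $n \ge 1$ elements, let $\chi_u \in \mathbf{Z}^V$ be the unit vector of $u \in V$, and put $U = \{\pm\chi_u \mid u \in V\}$. For $x, y \in \mathbf{Z}^V$ we write $\|x\|_1 = \sum_{u \in V} |x(u)|$ and

$$\mathrm{Inc}(x,y) = \{\chi_u \mid x(u) < y(u)\} \cup \{-\chi_u \mid x(u) > y(u)\}.$$

Thus $\mathrm{Inc}(x,y)$ consists of the unit steps from $x$ that reduce the distance to $y$ by one. If $y = x + s_1 + \cdots + s_k$ with $s_1, \ldots, s_k \in U$, then

$$\|y - x\|_1 = k \iff \text{no two of } s_1, \ldots, s_k \text{ are opposite}, \tag{2.1}$$

and in this case every $s_i$ belongs to $\mathrm{Inc}(x,y)$.

A nonempty set $J \subseteq \mathbf{Z}^V$ is a *jump system* if, for all $x, y \in J$ and $s \in \mathrm{Inc}(x,y)$, either $x + s \in J$ or $x + s + t \in J$ for some $t \in \mathrm{Inc}(x+s,y)$. It has *constant parity* if $\|x-y\|_1$ is even for all $x, y \in J$.

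**Definition 2.1** ([6]). Let $J$ be a constant-parity jump system, and extend $f : J \to \mathbf{R}$ by the value $+\infty$ outside $J$. We call $f$ *M-convex* if, for all $x, y \in J$ and $s \in \mathrm{Inc}(x,y)$, some $t \in \mathrm{Inc}(x+s,y)$ satisfies

$$f(x) + f(y) \ge f(x+s+t) + f(y-s-t). \tag{2.2}$$

In particular, both points on the right-hand side lie in $J$.

From now on, $f$ is an M-convex function on a constant-parity jump system $J$. The set of *descent directions* at $x \in J$ is

$$D(x) = \{s \in U \mid f(x+s+t) < f(x) \text{ for some } t \in U\}.$$

**Lemma 2.2.** *Let $x, y \in J$. If $f(y) < f(z)$ for every $z \in J$ with $\|z-x\|_1 < \|y-x\|_1$, then $\mathrm{Inc}(x,y) \subseteq D(x)$.*

*Proof.* For $s \in \mathrm{Inc}(x,y)$, take $t$ as in (2.2). The point $y-s-t$ is at distance $\|y-x\|_1 - 2$ from $x$, so $f(y-s-t) > f(y)$. Then (2.2) gives $f(x+s+t) < f(x)$. ■

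The optimality criterion is an immediate consequence.

**Theorem 2.3** (Murota [6]). *If $x \in J$ and $D(x) = \emptyset$, then $x$ minimizes $f$.*

*Proof.* Otherwise, choose $y \in J$ nearest to $x$ subject to $f(y) < f(x)$. Lemma 2.2 gives $\emptyset \ne \mathrm{Inc}(x,y) \subseteq D(x)$. ■

## 3 Steepest Descent Algorithm

We consider the algorithm of [8], with ties in S1 broken arbitrarily. As in [8], the iteration count is the number of updates, that is, of executions of S3.

**Steepest Descent Algorithm**

- **S0** Start from a given $x \in J$.
- **S1** Among all $a, b \in U$ with $a + b \ne 0$, choose a pair with $f(x+a+b)$ smallest.
- **S2** If $f(x+a+b) \ge f(x)$, output $x$ and stop.
- **S3** Replace $x$ by $x+a+b$ and return to S1.

The analysis rests on the following property of one iteration.

**Lemma 3.1.** *If an iteration moves from $x$ to $x' = x+a+b$, then*

$$D(x') \subseteq D(x) \setminus \{-a, -b\}.$$

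*Proof.* By parity, a point of $J$ at distance less than four from $x$ is either $x$ or a candidate in S1. Hence

$$f(x') \le f(z) \qquad (z \in J,\ \|z-x\|_1 < 4). \tag{3.1}$$

Let $s \in D(x')$, so that $y = x+a+b+s+t$ satisfies $f(y) < f(x')$ for some $t \in U$. By (3.1) we have $\|y-x\|_1 = 4$. Therefore (2.1) gives $s \notin \{-a,-b\}$ and $s \in \mathrm{Inc}(x,y)$. By (3.1) again, Lemma 2.2 applies to $x$ and $y$, and so $s \in D(x)$. ■

Put $K_1 = \sup\{\|x-y\|_1 \mid x, y \in J\}$. The next theorem contains Theorem 4.3 of [8], whose lexicographic rule is one way of breaking ties.

**Theorem 3.2.** *Let $f$ be an M-convex function on a constant-parity jump system $J$ with $K_1 < \infty$. From any initial vector in $J$, and with any tie-breaking, the steepest descent algorithm outputs a minimizer of $f$ after at most $K_1/2$ iterations. Apart from the trivial case $|J| = 1$, it uses $\mathrm{O}(n^2K_1)$ evaluations of $f$.*

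*Proof.* The vectors $a, b$ added in an iteration at $x$ belong to $D(x)$ and are not opposite. By Lemma 3.1, neither $-a$ nor $-b$ is a descent direction at any later iterate, so neither is ever added later. Thus no two of the $2k$ unit vectors added in the first $k$ iterations are opposite. By (2.1), the $k$th iterate $x_k$ and the initial vector $x_0$ satisfy

$$2k = \|x_k - x_0\|_1 \le K_1.$$

The algorithm stops only when $D(x) = \emptyset$, so its output is a minimizer by Theorem 2.3. Step S1 is executed at most $K_1/2 + 1$ times and examines $2n^2$ points each time. ■

This completes the proof of the main theorem. The following two remarks show that the other known results on the algorithm follow from the same lemmas. In both, $f$ is assumed to have a minimizer, and $J$ may be infinite.

**Remark 3.3** (minimizer cut). Let $x' \in J$ and let $x^*$ be a minimizer of $f$ nearest to $x'$. Lemma 2.2 gives

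$$\mathrm{Inc}(x', x^*) \subseteq D(x'). \tag{3.2}$$

Suppose that $x' = x+a+b$, where $x \in J$ and $b \in U$ are fixed and $a \in U$ minimizes $f(x+a+b)$. (Such a point $x'$ lies in $J$, since $a = -b$ is allowed.) The choice of $a$ means that $-a \notin D(x')$, and hence $-a \notin \mathrm{Inc}(x',x^*)$. This is Theorem 4.1(1) of [8].

If the move from $x$ to $x' = x+a+b$ is an iteration of the algorithm, then (3.2) and Lemma 3.1 give $-a, -b \notin \mathrm{Inc}(x',x^*)$. This is Theorem 4.1(2) of [8]. By (2.1) it implies

$$\|x^* - x'\|_1 = \|x^* - x\|_1 - 2. \tag{3.3}$$

So a unique minimizer $x^*$ is reached in $\|x^*-x_0\|_1/2$ iterations, which is Theorem 4.2 of [8].

**Remark 3.4** (the exact count of [4]). Let $\mu(x)$ be the $l_1$-distance from $x$ to $\operatorname{argmin} f$. For an iteration from $x$ to $x'$, put $g(z) = f(z) + \varepsilon\|z-x\|_1$ with $\varepsilon > 0$. The two new points in (2.2) lie coordinatewise between the two old ones and have the same sum. Convexity of the absolute value therefore shows that $g$ is M-convex.

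Take $\varepsilon$ so small that $g(x') < g(x)$ and that the minimizers of $g$ are exactly the minimizers of $f$ nearest to $x$. This is possible because only finitely many points of $J$ are at distance less than $\mu(x)$ from $x$. All candidates in S1 are at distance two from $x$, so the move to $x'$ is also an iteration for $g$. Now (3.3) for $g$ gives $\mu(x') \le \mu(x) - 2$, and equality holds by the triangle inequality. Hence the algorithm performs exactly $\mu(x_0)/2$ iterations.

## 4 Concluding Remarks

The proof of Theorem 3.2 uses only constant parity and the statement of Lemma 2.2. The theorem therefore holds for any function $f$ on a nonempty finite constant-parity set $J$, extended by $+\infty$, that has the following ordinal property: for all $x, y \in J$ and $s \in \mathrm{Inc}(x,y)$, some $t \in \mathrm{Inc}(x+s,y)$ satisfies

$$f(x+s+t) < f(x) \quad \text{or} \quad f(y-s-t) \le f(y).$$

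This is a condition of the same kind as the quasi M-convexity discussed in [7].

## References

[1] K. Ando, S. Fujishige, and T. Naitoh: A greedy algorithm for minimizing a separable convex function over a finite jump system, *Journal of the Operations Research Society of Japan*, **38** (1995), 362–375.

[2] A. Bouchet and W. H. Cunningham: Delta-matroids, jump systems, and bisubmodular polyhedra, *SIAM Journal on Discrete Mathematics*, **8** (1995), 17–32.

[3] N. Minamikawa: Geodesic property of greedy algorithms for optimization problems on jump systems and delta-matroids, arXiv:2206.10439, 2022.

[4] N. Minamikawa and A. Shioura: Time bounds of basic steepest descent algorithms for M-convex function minimization and related problems, *Journal of the Operations Research Society of Japan*, **64** (2021), 45–60.

[5] K. Murota: On steepest descent algorithms for discrete convex functions, *SIAM Journal on Optimization*, **14** (2003), 699–707.

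[6] K. Murota: M-convex functions on jump systems: a general framework for minsquare graph factor problem, *SIAM Journal on Discrete Mathematics*, **20** (2006), 213–226.

[7] K. Murota and A. Shioura: Note on minimization of quasi M$^\natural$-convex functions, arXiv:2305.17849, 2023.

[8] K. Murota and K. Tanaka: A steepest descent algorithm for M-convex functions on jump systems, *Mathematical Engineering Technical Reports*, METR 2005-15, University of Tokyo, 2005.

[9] T. Oki and A. Shioura: Steepest descent algorithm for M-convex function minimization using long step length, arXiv:2503.01110, 2025.

[10] A. Shioura: Minimization of an M-convex function, *Discrete Applied Mathematics*, **84** (1998), 215–220.

[11] A. Shioura: M-convex function minimization under L1-distance constraint, arXiv:1809.03126, 2018.
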